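\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Lab}{\textsc{Label}}
\newcommand{\mov}{\operatorname{mov}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hw}{\hat w}
\newcommand{\mh}{\hat m}
\newcommand{\eps}{\varepsilon}

\title{Exact Approximation Thresholds for Move-Based Hypergraph Labeling with Unbounded Label Sets and Hyperedge Sizes, under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hypergraph labeling, each node pays for the label it receives and each hyperedge pays for the way the labels split it. A move-based splitting function charges $m_j$ when $j$ nodes lie outside the largest part. With two labels this is the cardinality-based minimum $s$-$t$ cut problem. We determine the optimal approximation ratio for every positive sequence $m$, submodular or not, when the number of labels and the hyperedge sizes are unbounded. Assuming the Unique Games Conjecture (UGC) and $\mathrm P\ne\mathrm{NP}$, it equals $\sup_j(\mh_j+j\mh_1)/m_j$, where $\mh$ is the least concave majorant of $m$. Under the same assumptions we find the exact ratio for each fixed hyperedge size $r$, provided the penalties for $j>r/2$ do not exceed an explicit bound. This covers all submodular move-based functions and places no restriction on the positive penalties for two-way splits. The ratio is $r$ for the all-or-nothing penalty and $r/Q$ for the penalty $\min\{j,Q\}$ with integer $Q\le r/2$. The algorithm is deterministic. The lower bounds follow from a UGC-hardness theorem that applies to every splitting function with positive penalties.
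\end{abstract}

\section{Introduction}
Generalized hypergraph cut functions let the cost of a hyperedge depend on how it is divided \citep{vbk}. For two clusters, the most studied choice charges $w_i$ when the smaller side contains $i$ nodes. \citet{abktv} proved that the resulting $s$-$t$ cut problem is NP-hard for all nondegenerate non-submodular penalties. They approximate it by replacing $w$ with its least nondecreasing concave majorant. They showed that this projection is optimal for $4$-uniform hypergraphs under the Unique Games Conjecture (UGC), and conjectured the same for all hyperedge sizes.

Semi-supervised classification and image segmentation usually involve more than two classes. The standard model gives each node a cost for each label and adds a penalty for every hyperedge whose nodes disagree. On graphs this is uniform metric labeling, whose optimal ratio is $2$ under the UGC \citep{kt,mnrs}. For hypergraphs, the natural extension of a cardinality-based penalty counts the nodes that must move to make a hyperedge unanimous. These \emph{move-based} penalties \citep{vbk} include the unweighted, label-symmetric robust $P^n$ Potts potentials of computer vision \citep{klt}. Even for the all-or-nothing penalty on $r$ nodes, the best bounds we know of leave the optimal ratio between $r-1$ and $r$ \citep{ce,ev,mv}.

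\paragraph{The present work: exact thresholds for many labels}
We show that the projection of \citet{abktv} leads to an optimal algorithm when the number of labels is unbounded. For every positive sequence $m$ of move penalties, applied to hyperedges of all sizes, we achieve the ratio
\[
\sup_{j\ge1}\frac{\mh_j+j\,\mh_1}{m_j},
\]
where $\mh$ is the least concave majorant of $m$. Every smaller ratio is UGC-hard. In particular, under the UGC and $\mathrm P\ne\mathrm{NP}$, a constant ratio is possible exactly when $m_j=\Theta(j)$. Thus submodularity, which decides tractability for two labels, does not guarantee a constant ratio for many labels.

For a fixed hyperedge size we prove a finer exact formula. It allows arbitrary positive penalties on two-way splits, and requires an upper bound on the penalties for splits into more parts. For example, suppose a $4$-node hyperedge pays $1$ for a $(3,1)$ split and $w_2>0$ for every other split. Then the threshold is $\max\{w_2,4/w_2\}$.

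The algorithm rests on a cost-sharing inequality, which shows that the Lov\'asz relaxation of the one-against-the-rest cuts can be rounded without loss. The main step is the hardness proof. Known gap instances count the hyperedges that must be cut. This does not suffice for general penalties, because a labeling might cut those hyperedges in a cheap way. We construct an instance that also controls how they are cut.

Our results concern labeling with assignment costs, and do not determine thresholds for multiway cut with terminals alone. Appendix~\ref{app:k} gives bounds for a fixed number of labels, tight up to a constant factor for nondecreasing sequences. Appendix~\ref{app:wild} shows that the fixed-size formula needs some upper bound on the multiway penalties.

\section{Technical Preliminaries}

\subsection{Generalized hypergraph labeling}
A \emph{splitting function} $f$ on $r\ge2$ nodes assigns a rational penalty to each partition of $[r]$. Throughout, the penalty is zero on the one-block partition and \emph{positive} on all others. For a labeling $\psi$ of $[r]$, we write $f(\psi)$ for the penalty of the partition into its label classes.

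An instance of $\Lab(f)$ has nodes $V$, labels $[k]$, assignment costs $d_v(i)\ge0$, and hyperedges $e$ with weights $c_e\ge0$. Each hyperedge is an $r$-tuple of distinct nodes. The goal is to find $\varphi\colon V\to[k]$ minimizing
\[
\sum_v d_v(\varphi(v))+\sum_e c_e\,f(\varphi|_e).
\]
For $k=2$, assignment costs act as edges to two terminals, and this is the generalized hypergraph $s$-$t$ cut problem.

A task is \emph{UGC-hard} if the UGC implies that it is NP-hard. A recent preprint gives a proof of the UGC \citep{openai}; we keep the assumption explicit. A problem has \emph{threshold} $\alpha$ if both of the following hold:
\begin{itemize}
\item it has a deterministic polynomial-time $\alpha$-approximation, with $k$ part of the input;
\item for every $c<\alpha$, approximating it within $c$ is UGC-hard for some fixed $k$.
\end{itemize}
For $\alpha=\infty$, only the second condition is required.

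For a set function $g$ with $g(\emptyset)=0$ and a vector $z\ge0$, the Lov\'asz extension is
\[
g^L(z)=\int_0^\infty g(\{v:z_v>\theta\})\,d\theta .
\]
It is convex when $g$ is submodular \citep{lovasz}. We write $f_2(S)$ for the penalty of the two-way split $\{S,[r]\setminus S\}$, with $f_2(\emptyset)=f_2([r])=0$.

\subsection{Signature-based and move-based penalties}
Following \citet{vbk}, $f$ is \emph{signature-based} if it depends only on the block sizes. Let $\mov(\pi)=r-\max_{B\in\pi}|B|$. The function is \emph{move-based} if $f(\pi)=m_{\mov(\pi)}$, where $m_0=0$.

Given an infinite positive rational sequence $m$, the problem $\Lab(m)$ allows hyperedges of all sizes and charges each of them $m_{\mov(\pi)}$. The values $m_1,\dots,m_{|V|}$ are supplied with the instance.

\paragraph{The projection}
Let $f$ be signature-based and let $q=\lfloor r/2\rfloor$. For $0\le i\le q$, let $w_i$ be the value of $f_2$ on sets of size $i$. Let $\hw_0=0,\hw_1,\dots,\hw_q$ be the least nondecreasing concave majorant of $w$, as in \citet{abktv}. The function
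\[
g(S)=\hw_{\min\{|S|,\,r-|S|\}}
\]
is symmetric and submodular. Extend $\hw$ with its last slope, so that $\hw_j=\hw_q+(j-q)(\hw_q-\hw_{q-1})$ for $j>q$. We call $f$ \emph{tame} if
\begin{equation}\label{eq:tame}
f(\pi)\le\hw_{\mov(\pi)}\qquad\text{for every partition }\pi .
\end{equation}
For move-based $f$, this condition is automatic when $\mov(\pi)\le q$. It holds for all \emph{submodular} move-based functions, meaning those with $m$ nondecreasing and concave. It also holds for arbitrary $m_1,\dots,m_q$ if no later penalty exceeds their maximum.

\paragraph{Prior approximation and hardness results}
\citet{kt} gave a $2$-approximation for graphs, and \citet{mnrs} proved it optimal under the UGC. \citet{ce} introduced Lov\'asz relaxations for submodular labeling. Their work gives ratio $r$ for the all-or-nothing penalty and a logarithmic ratio for sums of symmetric submodular cut functions. UGC-hardness below $r-1$ for the all-or-nothing penalty follows from a construction of \citet{ev} and a coloring theorem of \citet{mv}. With terminals in place of assignment costs, \citet{vbk} obtain ratio $2-2/k$ for submodular move-based penalties.

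\subsection{The Basic LP}
The Basic LP chooses a distribution on labels for each node, and a distribution on labelings for each hyperedge. The marginal at each position of a hyperedge must equal the distribution of the node in that position. The objective is the expected cost. We use the following result in the form stated by \citet[Theorem~1]{dkm}.

\begin{theorem}[\citealp{evw}]\label{thm:evw}
Let $\Gamma$ be a finite set of $[0,1]$-valued cost functions on a finite domain, containing the binary function $\one[x\ne y]$. Minimizing nonnegative weighted sums of functions from $\Gamma$ is UGC-hard to approximate within any factor smaller than the integrality gap of the Basic LP.
\end{theorem}

An \emph{extended instance} of $\Lab(f)$ may contain weighted ordinary edges, and its hyperedges may repeat nodes.

\begin{lemma}\label{lem:transfer}
If an extended instance with $k$ labels has integrality gap greater than $c$, then approximating $\Lab(f)$ with $k$ labels within $c$ is UGC-hard.
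\end{lemma}
\begin{proof}
Scale so that $f\le1$. To remove repetitions, put a fresh node in each position of each hyperedge $e$, and join it to the original node by an edge of weight $c_e$. If any of these copies disagrees with its original, resetting all copies in $e$ saves at least $c_e$ and costs at most $c_e$. So the optimum is unchanged, and the LP value does not increase.

Apply Theorem~\ref{thm:evw} to the language consisting of $f$, the edge function, and the indicators of single labels. Remove repetitions from the hard instances in the same way. Finally, replace each edge $(u,v)$ by a hyperedge consisting of $u$, $v$ and $r-2$ fresh nodes. Its minimum penalty is zero if $u$ and $v$ agree, and a fixed positive constant otherwise. After rescaling its weight, it simulates the edge exactly.
\end{proof}

\section{Approximation Thresholds for Many Labels}
For a sequence $m$ with $\sup_b m_b/b<\infty$, let $\mh$ be its least concave majorant on $\{0,1,2,\dots\}$. This majorant is nondecreasing, and $\mh_1=\sup_b m_b/b$. If that supremum is infinite, set $\mh_j=\infty$ for $j\ge1$.

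\begin{theorem}\label{thm:seq}
For every positive sequence $m$, the problem $\Lab(m)$ has threshold
\[
\rho(m)=\sup_{j\ge1}\frac{\mh_j+j\,\mh_1}{m_j}.
\]
\end{theorem}

Let $\tau=\sup_j(m_j/j)\big/\inf_j(m_j/j)$ be the distance from $m$ to a linear penalty. Since $m_j\le\mh_j\le j\mh_1$, we have $1+\tau\le\rho(m)\le2\tau$. Hence $\rho(m)$ is finite exactly when $m_j=\Theta(j)$, and equals $2$ exactly when $m$ is linear.

\begin{theorem}\label{thm:fixed}
Let $f$ be signature-based, and define
\[
\rho(f)=\max_{\pi}\frac{\sum_{B\in\pi}g(B)}{f(\pi)},
\]
where $\pi$ ranges over partitions with at least two blocks. Approximating $\Lab(f)$ within any $c<\rho(f)$ is UGC-hard. If $f$ is tame, then $\Lab(f)$ has threshold $\rho(f)$. For move-based $f$,
\begin{equation}\label{eq:move}
\rho(f)=\max_{1\le j<r}\frac{\hw_{\min\{j,r-j\}}+j\,\hw_1}{m_j}.
\end{equation}
\end{theorem}

The following table evaluates these formulas. In it, $Q$ is a positive integer.
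\begin{center}
\begin{tabular}{lll}
\toprule
Move penalties & Hyperedge size & Threshold\\
\midrule
$m_j=j$ & any & $2$\\
$m_j=1$ & $r$ & $r$\\
$m_j=\min\{j,Q\}$ & $r\ge2Q$ & $r/Q$\\
$(m_1,m_2,m_3)=(1,w_2,w_2)$ & $4$ & $\max\{w_2,\,4/w_2\}$\\
$m_j=\lceil j/Q\rceil$ & unbounded & $Q+2-1/Q$\\
\bottomrule
\end{tabular}
\end{center}

Both lower bounds come from the next theorem, which assumes no symmetry among the nodes, monotonicity or submodularity.

\begin{theorem}\label{thm:hard}
Let $f$ be any splitting function with positive penalties. Let $\Lambda$ be a random labeling of $[r]$ with labels $[p]$ and $\Ex f(\Lambda)>0$. Put $x^i_v=\Pr[\Lambda(v)=i]$. For every
\[
c<\frac{\sum_{i=1}^p f_2^L(x^i)}{\Ex f(\Lambda)},
\]
approximating $\Lab(f)$ within $c$ is UGC-hard for some fixed number of labels.
\end{theorem}

\section{Approximating Labeling Problems by Projection}\label{sec:alg}

\subsection{Sharing the cost of a cut among nodes}
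Let $e$ have $r$ nodes. Let $u_0=0,u_1,\dots,u_q$ be nondecreasing and concave, extended beyond $q=\lfloor r/2\rfloor$ with its last slope. Put $g_e(S)=u_{\min\{|S|,r-|S|\}}$.

\begin{lemma}\label{lem:share}
There are explicit shares $\beta_v(S)\ge0$, for $v\in e$ and $S\subseteq e$, with $\sum_{v\in e}\beta_v(S)=g_e(S)$ and the following property. Let $S_1,S_2,\dots$ be a finite sequence of sets covering $e$, and let $U_t=e\setminus(S_1\cup\dots\cup S_{t-1})$. If each $U_t\cap S_t$ lies within one block of a partition $\pi$, then
\[
u_{\mov(\pi)}\le\sum_t\sum_{v\in U_t}\beta_v(S_t).
\]
\end{lemma}
\begin{proof}
Put $\alpha_Q=2u_Q-u_{Q-1}-u_{Q+1}$ for $1\le Q<q$, and $\alpha_q=u_q-u_{q-1}$. These numbers are nonnegative, and
\[
u_j=\sum_{Q<q}\alpha_Q\min\{j,Q\}+\alpha_q\,j,
\qquad
g_e(S)=\sum_{Q\le q}\alpha_Q\min\{|S|,r-|S|,Q\}.
\]
Fix $Q\le q$ and define
\[
\beta^Q_v(S)=
\begin{cases}
\one[v\in S]&\text{if }|S|\le Q\quad(S\text{ is small}),\\
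\one[v\notin S]&\text{if }|S|>Q\text{ and }r-|S|\le Q\quad(S\text{ is large}),\\
Q/r&\text{otherwise}\quad(S\text{ is medium}).
\end{cases}
\]
These shares sum to $\min\{|S|,r-|S|,Q\}$. Let $Z=\sum_t\sum_{v\in U_t}\beta^Q_v(S_t)$.

If every $S_t$ is small, then $Z=r\ge\mov(\pi)$. Otherwise let $S_t$ be the first set that is not small. The earlier sets contribute $r-|U_t|$. If $S_t$ is large, then
\[
Z\ge r-|U_t|+|U_t\setminus S_t|=r-|U_t\cap S_t|\ge\mov(\pi).
\]
If $S_t$ is medium, then $Z\ge r-|U_t|+Q|U_t|/r\ge Q$.

Thus $Z\ge\min\{\mov(\pi),Q\}$. For $Q=q$ no set is medium, so $Z\ge\mov(\pi)$. Take $\beta=\sum_Q\alpha_Q\beta^Q$.
\end{proof}

\subsection{Rounding without loss}
We use the relaxation of \citet{ce} and a deterministic form of the rounding of \citet{kt}.

\begin{lemma}\label{lem:alg}
Suppose each hyperedge $e$ comes with a rational sequence $u$ as above, and its penalty on every partition $\pi$ is at most $u_{\mov(\pi)}$. In polynomial time one can find a labeling of cost at most
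\[
\min_{\varphi}\ \sum_v d_v(\varphi(v))+\sum_e c_e\sum_{i=1}^k g_e\big(e\cap\varphi^{-1}(i)\big).
\]
\end{lemma}
\begin{proof}
Solve the relaxation
\begin{equation}\label{eq:relax}
\min\ \sum_{v,i}d_v(i)\,x^i_v+\sum_e c_e\sum_i g_e^L(x^i|_e)
\quad\text{subject to}\quad x\ge0,\quad \sum_i x^i_v=1\ \ (v\in V).
\end{equation}
The objective is convex and piecewise linear, and sorting gives its subgradients. The ellipsoid method therefore solves \eqref{eq:relax} exactly in polynomial time. Its value is at most the minimum in the statement.

Consider the random pair $(i,S)$ with $i$ uniform in $[k]$ and $S=\{v:x^i_v>\theta\}$, where $\theta$ is uniform in $[0,1)$. It takes at most $k(|V|+1)$ values, and $\Pr[v\in S]=1/k$ for every $v$. With $\beta^e$ the shares of hyperedge $e$, define charges and prices by
\[
\ch_v(i,S)=d_v(i)\one[v\in S]+\sum_{e\ni v}c_e\,\beta^e_v(S\cap e),
\qquad P_v=k\,\Ex\ch_v(i,S).
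\]
Then $\sum_vP_v$ equals the value of \eqref{eq:relax}.

Let $U\ne\emptyset$ be the set of unlabeled nodes. The quantity
\[
\sum_{v\in U}\ch_v(i,S)-\sum_{v\in U\cap S}P_v
\]
has mean zero, and is nonnegative when $U\cap S=\emptyset$. Since $U\cap S\neq\emptyset$ has positive probability, the quantity is nonpositive for some pair with $U\cap S\ne\emptyset$. Choose such a pair, give label $i$ to $U\cap S$, and repeat.

Each price is spent once, so the charges over all rounds total at most $\sum_vP_v$. They include all assignment costs. By Lemma~\ref{lem:share}, they also cover every hyperedge penalty.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:seq} and~\ref{thm:fixed}]
For tame $f$, apply Lemma~\ref{lem:alg} with $u=\hw$ and evaluate its bound at an optimal labeling. Each hyperedge term grows by a factor of at most $\rho(f)$, and $\rho(f)\ge2$. This gives a $\rho(f)$-approximation.

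If $\mov(\pi)=j$, a largest block has $g$-value $\hw_{\min\{j,r-j\}}$. Every other block $B$ has $g(B)\le|B|\hw_1$, with equality for singletons. This proves \eqref{eq:move}.

For $\Lab(m)$, let $u$ be the least nondecreasing concave majorant of $m_0,\dots,m_{|V|}$, so that $u\le\mh$. For each hyperedge, restrict $u$ to $\{0,\dots,q\}$. By concavity, the linear extension of this restriction still dominates $m$ up to $|V|$. Lemma~\ref{lem:alg} applies, and a partition with $j$ moves contributes at most $u_j+ju_1\le\rho(m)\,m_j$.
\end{proof}

\section{Approximation Hardness Results}
We prove Theorem~\ref{thm:hard} by constructing an integrality gap on a grid with one direction for each of $N$ labels. A label is forbidden where its own coordinate is small, so using it forces a change of label along that direction. We show that such a change is usually unaffected by a few other random directions, and that at most scales it looks like a single step. A hyperedge crossing it is then split at a level set of one of the vectors $x^i$.

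\subsection{The integrality gap instance}
Scale so that $f\le1$, and put
\[
L=\Ex f(\Lambda),\qquad \Phi=\sum_{i=1}^p f_2^L(x^i).
\]
We may assume $\Phi>0$. By continuity, we may also assume that $\Lambda$ has rational probabilities. Write $x^i_v=X^i_v/D$ with integers $X^i_v$ and $D$. Then $\sum_iX^i_v=D$ for every $v$.

Fix $\eps<1/8$ with $1/\eps$ a positive integer, and define
\begin{gather*}
C=\lceil\Phi/\eps^3\rceil,\qquad H=C/\eps,\qquad \ell_h=(CD/\eps)^h\quad(0\le h\le H),\\
W=D\ell_H,\qquad W'=(C+1)W,\qquad \gamma=\frac{\eps}{CW'},\qquad T=\frac1{\gamma\eps}.
\end{gather*}
These parameters stay fixed as $N\to\infty$. The notations $O(\cdot)$ and $o(\cdot)$ refer to that limit.

Let $\mu$ be the distribution on $\{0,\dots,T\}$ with $\mu(t)=\gamma(1-\gamma)^t$ for $t<T$ and $\mu(T)=(1-\gamma)^T$. Thus $\mu(\{s,\dots,T\})=(1-\gamma)^s$. Let $\mu_*=\min_t\mu(t)$.

The nodes are the points of $\{0,\dots,T\}^N$, and the labels are $0,1,\dots,N$. Unless stated otherwise, $y$ is drawn from $\mu^N$, and $\sigma\colon[p]\to[N]$ is an independent uniformly random injection. An \emph{$a$-line} is obtained by fixing all coordinates except $a\in[N]$. Let $\mathbf e_a$ be the $a$th unit vector. Whenever a coordinate would exceed $T$, we replace it by $T$. The instance has three kinds of terms.
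\begin{enumerate}
\item \emph{Assignment costs.} At node $y$, label $a\ge1$ costs $\Phi+1$ if $y_a\le W'$, and costs zero otherwise. Label $0$ costs $\mu^N(y)\Phi/\eps$.
\item \emph{Edges.} Consecutive points on each line are joined by an edge whose weight is $\eps^2$ times the $\mu^N$-measure of the line.
\item \emph{Hyperedges.} For each $y$, $\sigma$ and $h\in[H]$, there is a hyperedge whose $v$th node is
\[
y+\ell_h\sum_{i=1}^pX^i_v\,\mathbf e_{\sigma(i)}.
\]
Its weight is $\Pr[y,\sigma]\cdot N/(H\gamma D\ell_h)$.
\end{enumerate}

\subsection{A fractional solution}
\begin{lemma}\label{lem:lp}
The Basic LP has value at most $\dfrac{L+(3p+1)\eps}{1-4\eps}+o(1)$.
\end{lemma}
\begin{proof}
Give node $y$ the masses $M_0(y)=1$ and $M_a(y)=\max\{y_a-W',0\}$. Let $M(y)$ be their sum, and assign label $a$ with probability $M_a(y)/M(y)$. For $a\ge1$,
\[
\Ex M_a(y)=\frac{(1-\gamma)^{W'+1}-(1-\gamma)^{T+1}}{\gamma}\ge\frac{1-3\eps}{\gamma}.
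\]
By Hoeffding's inequality, except with probability $e^{-\Omega(N)}$, we have $M\ge(1-4\eps)N/\gamma$ on every line through $y$. The edges and hyperedges have total weight $O(N)$, so the exceptions contribute $o(1)$. The assignment cost is $(\Phi/\eps)\,\Ex[1/M(y)]=o(1)$.

We use the following coupling. Suppose several nodes have mass vectors that dominate that of $y$, with totals at most $M(y)+d$. Their distributions share a common part of mass $M(y)/(M(y)+d)$. They can therefore be coupled to disagree with probability at most $d/M(y)$.

For edges, take $d=1$. Their total weight is $\eps^2NT=\eps N/\gamma$, so they cost at most $\eps/(1-4\eps)+o(1)$.

Now consider a hyperedge with $W'\le y_{\sigma(i)}\le T-W$ for all $i$. Its $v$th node has the masses of $y$, plus $\ell_hX^i_v$ on label $\sigma(i)$ for each $i$. With probability $M(y)/(M(y)+D\ell_h)$, give all its nodes one label drawn from the distribution of $y$. Otherwise label them by $\sigma\circ\Lambda$. The marginals are correct, and the expected penalty is at most $LD\ell_h/M(y)$.

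The remaining choices of $(y,\sigma)$ have probability at most $p\big(\gamma W'+(1-\gamma)^{T-W}\big)\le3p\eps$. For them the coupling gives penalty at most $D\ell_h/M(y)$. Multiplying by the weights, the hyperedges cost at most $(L+3p\eps)/(1-4\eps)+o(1)$.
\end{proof}

\subsection{A lower bound for every labeling}
Fix a labeling $\varphi$ of cost at most $\Phi$. It never uses a label $a\geq1$ where $y_a\le W'$, and $\Pr[\varphi(y)=0]\le\eps$. Define
\[
\Delta=\sum_{a=1}^N\Ex[\text{number of label changes along the $a$-line through }y].
\]
The edges cost $\eps^2\Delta$, so $\Delta\le\Phi/\eps^2\le\eps C$. All estimates below are uniform in $\varphi$.

\paragraph{Separating the directions}
Let $A(y)$ be the set of $a\in[N]$ such that label $a$ occurs on the $a$-line through $y$. Such a line is not monochromatic, because its first point does not have label $a$. Hence $\Ex|A(y)|\le\Delta$.

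For $i\in[p]$, let $E_i$ be the event that $\sigma(i)\in A(y)$. Let $F_i$ be the event that $\varphi$, restricted to the subgrid through $y$ in directions $\sigma(1),\dots,\sigma(p)$, depends only on coordinate $\sigma(i)$.

\begin{lemma}\label{lem:decouple}
For each $i$, we have $\Pr[E_i\setminus F_i]=O(N^{-3/2})$.
\end{lemma}
\begin{proof}
We first bound the second moment of $|A(y)|$. Suppose $a\ne a'$ both lie in $A(y)$. Changing coordinate $a$ of $y$ gives a point $z$ labeled $a$. Changing coordinate $a'$ gives a point $z'$ labeled $a'$. The point obtained by making both changes cannot have both labels. So the $a'$-line through $z$ or the $a$-line through $z'$ is not monochromatic. Each point has conditional probability at least $\mu_*$ within its line. Therefore
\[
\Ex\big[|A(y)|(|A(y)|-1)\big]
\le\frac2{\mu_*}\sum_{a\ne a'}\Pr\big[\varphi(y)=a,\ \varphi\text{ varies on the $a'$-line through }y\big]
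\le\frac{2\Delta}{\mu_*}.
\]
It follows that $\Ex|A(y)|^2=O(1)$.

Let $\delta(y)$ be the probability that $\varphi$ varies on the subgrid through $y$ in a uniformly random set of $p-1$ directions. If $\varphi$ varies on a subgrid, it varies on one of its lines. Each line has conditional measure at least $\mu_*^{p-2}$ in the subgrid. Hence
\[
\Ex\,\delta(y)\le\frac{(p-1)\Delta}{\mu_*^{p-2}N}=O(1/N).
\]

Condition on $y$ and on $\sigma(i)=a$. If $F_i$ fails, there is a point $z$ on the $a$-line through $y$ such that $\varphi$ varies on the subgrid through $z$ in the other $p-1$ directions. Those directions are uniform subject to avoiding $a$. For $N\ge2p$, the probability of failure is thus at most $\sum_z2\delta(z)$, summed over the line. Whether $a\in A(y)$ depends only on this line. Using $0\le\delta\le1$ and the Cauchy--Schwarz inequality,
\[
\Pr[E_i\setminus F_i]\le\frac{2}{\mu_*N}\,\Ex\big[|A(y)|\,\delta(y)\big]
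\le\frac{2}{\mu_*N}\sqrt{\Ex|A(y)|^2\cdot\Ex\,\delta(y)}=O(N^{-3/2}).\qedhere
\]
\end{proof}

\paragraph{Separating the scales}
Read the labels on an $a$-line as a sequence $\chi(0),\chi(1),\dots$, with $\chi(t)=\chi(T)$ for $t>T$. A \emph{run} is a maximal interval on which $\chi$ is constant. The last run is infinite. Call the line \emph{useful} if it has at most $C$ label changes and contains a run of label $a$ of length at least $W$. Its \emph{value} is then $(1-\gamma)^s$, where $s$ is the start of the first such run. All other lines have value zero.

\begin{lemma}\label{lem:value}
$\sum_{a=1}^N\Ex[\text{value of the $a$-line through }y]\ge1-3\eps$.
\end{lemma}
\begin{proof}
Sum, over $a\ge1$, the expected $\mu$-measure of the positions labeled $a$ on the $a$-line through $y$. The total is $\Pr[\varphi(y)\ne0]\ge1-\eps$.

Lines with more than $C$ changes contribute at most $\Delta/C\le\eps$. On any other line, runs shorter than $W$ have total measure at most $CW\gamma$. Only lines with $a\in A(y)$ contribute, so these runs account for at most $\Delta CW\gamma\le\eps$. Every remaining position lies on a useful line, at or after $s$. The measure of such positions is at most the value of the line.
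\end{proof}

The next proof applies the pigeonhole principle across scales, as in coarse differentiation \citep[see][]{lr}.

\begin{lemma}\label{lem:scale}
Let $\chi$ be a useful line with value $\omega$. For all but at most $C$ indices $h\in[H]$, and for all $i\in[p]$,
\[
\sum_{t=0}^T\mu(t)\,f\big(v\mapsto\chi(t+\ell_hX^i_v)\big)\ge(1-\eps)\,\omega\,\gamma D\ell_h\,f_2^L(x^i).
\]
\end{lemma}
\begin{proof}
Discard $h$ if some run has length in $[D\ell_{h-1},D\ell_h)$. There are at most $C$ finite runs, so at most $C$ indices are discarded. Fix any other $h$ and write $\ell=\ell_h$. Call a run \emph{long} if its length is at least $D\ell$.

The positions $0,\dots,W'$ avoid label $a$ and meet at most $C+1$ runs. One of those runs has length at least $W\ge D\ell$. The run starting at $s$ is also long, and has label $a$. So there are two long runs with different labels and no long run between them, the later of which starts at or before $s$. Let the first end at $z$ and the second start at $z+d+1$. The intervening runs have total length $d\le CD\ell_{h-1}=\eps\ell$.

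For $j\in\{0,\dots,D-1\}$, consider the $\ell-d$ integers $t$ with
\[
z+d+1-\ell(j+1)\le t\le z-\ell j .
\]
These intervals are disjoint for different $j$. If $X^i_v\le j$, then $t+\ell X^i_v$ lies in $[z+1-D\ell,\,z]$, inside the first run. If $X^i_v>j$, it lies in $[z+d+1,\,z+D\ell]$, inside the second. The penalty is therefore exactly $f_2(\{v:X^i_v>j\})$.

Each such $t$ satisfies $0\le t<s\le T$, so $\mu(t)\ge\gamma\omega$. Finally, $\sum_{j=0}^{D-1}f_2(\{v:X^i_v>j\})=Df_2^L(x^i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $h$, and let $\psi$ be the labeling that $\varphi$ induces on the hyperedge $(y,\sigma,h)$. Define
\[
\psi_i(v)=\varphi\big(y+\ell_hX^i_v\,\mathbf e_{\sigma(i)}\big).
\]
On $F_i$ we have $\psi=\psi_i$, and $\psi_{i'}$ is constant for every $i'\ne i$. Hence $f(\psi)\ge\sum_i\one[F_i]f(\psi_i)$. By Lemma~\ref{lem:decouple},
\[
N\,\Ex f(\psi)\ge\sum_{i=1}^p\sum_{a=1}^N\Ex\big[\one[a\in A(y)]\,f(\psi_i)\bigm|\sigma(i)=a\big]-O(N^{-1/2}).
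\]
Divide by $H\gamma D\ell_h$ and sum over $h$. The left side becomes the total hyperedge cost. On the right, condition on the $a$-line through $y$ and keep only useful lines. Lemmas~\ref{lem:scale} and~\ref{lem:value} bound the result below by
\[
\Big(1-\frac CH\Big)(1-\eps)(1-3\eps)\,\Phi-o(1)\ge(1-5\eps)\Phi-o(1).
\]
Labelings of cost greater than $\Phi$ satisfy this bound as well. Compare it with Lemma~\ref{lem:lp}. Choosing $\eps$ small and then $N$ large gives an integrality gap greater than $c$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Matching the projection}
It remains to choose $\Lambda$. With many labels available, every block of a partition can attain its projected penalty at the same time.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:seq} and~\ref{thm:fixed}]
Let $f$ be signature-based. Regard $f_2$ and $g$ as functions of the set size. The least concave majorant of $f_2$ on $\{0,\dots,r\}$ is symmetric, so it is nondecreasing up to $q$. It therefore equals $g$.

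Fix a partition $\pi$ with at least two blocks, of sizes $n_1,n_2,\dots$. For each $t$, choose integers $a_t\le n_t\le b_t$ and $\lambda_t\in[0,1]$ with
\[
n_t=(1-\lambda_t)a_t+\lambda_tb_t,\qquad g(n_t)=(1-\lambda_t)f_2(a_t)+\lambda_tf_2(b_t).
\]
Choose a uniformly random ordered partition $B_1,B_2,\dots$ with these block sizes. For each $t$, choose uniformly a pair $I\subseteq B_t\subseteq J\subseteq[r]$ with $|I|=a_t$ and $|J|=b_t$. Give all of $B_t$ the label $(t,I,J)$. Different blocks receive different labels, so this labeling $\Lambda$ always has $f(\Lambda)=f(\pi)$.

Suppose label $(t,I,J)$ is used with probability $\eta$. Given that it is used, $B_t$ is uniform among the $n_t$-sets between $I$ and $J$. The marginal vector of this label is thus $\eta(\one_I+\lambda_t\one_{J\setminus I})$. Its Lov\'asz extension is
\[
\eta\big((1-\lambda_t)f_2(a_t)+\lambda_tf_2(b_t)\big)=\eta\,g(n_t).
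\]
The sum over all labels is $\sum_{B\in\pi}g(B)$. Theorem~\ref{thm:hard} now gives hardness below $\rho(f)$, whether or not $f$ is tame.

For $\Lab(m)$, fix $j$ and restrict to hyperedges of one size $r\ge2j$. By \eqref{eq:move}, every ratio below $(\hw_j+j\hw_1)/m_j$ is UGC-hard, where $\hw$ is the projection of $m_0,\dots,m_{\lfloor r/2\rfloor}$. If $\sup_bm_b/b=\infty$, then $\hw_1\to\infty$ as $r\to\infty$. Otherwise these projections increase pointwise to a concave majorant of $m$ that is at most $\mh$, and hence equals $\mh$. Taking the supremum over $j$ gives hardness below $\rho(m)$.
\end{proof}

\section{Conclusion}
Under the UGC and $\mathrm P\ne\mathrm{NP}$, projection to concave penalties gives an optimal algorithm for move-based labeling when the label set and hyperedge sizes are unbounded. The same holds for tame signature-based functions of any fixed size. The ratio measures how much a partition is overcharged when each block pays the projected price of separating it from the rest.

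Two cases remain. For functions that are not tame, splits into many parts can add hardness that Theorem~\ref{thm:hard} does not detect, and we do not know the exact ratio. For a fixed number of labels, the bounds in Appendix~\ref{app:k} leave a gap even on graphs.

\appendix
\section{Bounds for a fixed number of labels}\label{app:k}
\begin{theorem}\label{thm:k}
Fix the number of labels $k\ge2$.
\begin{enumerate}
\item[(a)] Let $f$ be a submodular move-based function. Let $\rho_k$ be the maximum defining $\rho(f)$, restricted to partitions with at most $k$ blocks. Then $\Lab(f)$ has a $\rho_k$-approximation, and every ratio below $(1-1/k)\rho_k$ is UGC-hard.
\item[(b)] Let $m$ be a positive nondecreasing sequence, and put
\[
\tau_k=\sup_{1\le j\le(k-1)b}\frac{m_b/b}{m_j/j}.
\]
For $\Lab(m)$, every ratio below $\tau_k$ is UGC-hard. If $\tau_k<\infty$, there is a $4\tau_k$-approximation.
\end{enumerate}
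\end{theorem}

The lower bounds adapt the instance of \citet{ev}. Its nodes are $V_n=\{z\in\mathbb Z_{\ge0}^k:\sum_iz_i=n\}$. Large assignment costs forbid label $i$ when $z_i=0$, and the LP gives node $z$ the distribution $z/n$. Each $y\in V_{n-1}$ defines a \emph{cell} $\{y+\mathbf e_i:i\in[k]\}$. \citet{mv} proved that every allowed labeling has at least $\binom{n+k-3}{k-2}$ non-monochromatic cells. This is a $(k-1)/(n+k-2)$ fraction of all cells.

\begin{proof}
(a) The upper bound is the argument of Section~\ref{sec:alg}, since an optimal labeling creates at most $k$ blocks.

For the lower bound, let $\pi=\{B_1,\dots,B_k\}$ attain $\rho_k$, allowing empty blocks. For each cell and each permutation $\sigma$ of $[k]$, add a hyperedge of weight $1/k!$ that places $B_i$ at $y+\mathbf e_{\sigma(i)}$. The LP uses a common label with probability $1-1/n$, and otherwise gives $B_i$ the label $\sigma(i)$. It pays $f(\pi)/n$ per cell.

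Let $G(t)$ be the average of $g$ over unions of $t$ blocks. Submodularity and symmetry make $G$ concave with $G(t)=G(k-t)$. So $G(t)\ge G(1)=\frac1k\sum_ig(B_i)$ for $0<t<k$. Here $g=f_2$, and refining a partition cannot decrease $f$. Separating one label class from the rest therefore shows that each non-monochromatic cell costs at least $G(1)$. The resulting bound on the gap tends to $(k-1)G(1)/f(\pi)=(1-1/k)\rho_k$ as $n\to\infty$. Apply Lemma~\ref{lem:transfer}.

(b) Consider a partition with at most $k$ blocks and $j\ge1$ moves. Put $s=\lceil j/(k-1)\rceil$ and $\eta=\tau_km_j/j$. Then $m_b\le\eta\max\{b,s\}\le\eta(b+s-1)$ for $b\ge1$, and hence $\mh_b\le\eta(b+s-1)$. The contribution of this partition in Lemma~\ref{lem:alg} is at most
\[
\eta(j+s-1)+\eta\big(j+(k-1)(s-1)\big)\le4\eta j=4\tau_km_j .
\]

For the lower bound, fix $j\le(k-1)b$. Give each cell one hyperedge with $(k-1)b$ positions at $y+\mathbf e_k$, and $b$ \emph{outer} positions at $y+\mathbf e_i$ for each $i<k$. A non-monochromatic cell costs at least $m_b$.

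Put $\zeta=(k-1)b/j$, and suppose $y_k+1\ge\zeta$. The LP gives all positions label $i<k$ with probability $y_i/n$, and label $k$ with probability $(y_k+1-\zeta)/n$. With the remaining probability $\zeta/n$, it chooses $j$ outer positions uniformly. A chosen position at $y+\mathbf e_i$ receives label $i$, and all others receive label $k$. The marginals are correct, and the cost is $\zeta m_j/n$.

The other cells form a vanishing fraction as $n\to\infty$, and each can be given LP cost $m_{(k-1)b}/n$ as in (a). The resulting bound on the gap tends to $(k-1)m_b/(\zeta m_j)=(m_b/b)/(m_j/j)$. Apply Lemma~\ref{lem:transfer} again.
\end{proof}

\section{The fixed-size formula can fail without tameness}\label{app:wild}
Take $r=3$ and move penalties $(1,c)$ with $c>8$. Formula~\eqref{eq:move} gives $\rho(f)=2$.

Subdivide a triangle into four triangles, and use these as hyperedges. Allow only label $i$ at corner $i$, and only labels $i,j$ at the midpoint of side $ij$. By Sperner's lemma, every allowed labeling gives some hyperedge three labels, so it costs at least $c$.

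Now give each midpoint the uniform distribution on its two labels. In a corner triangle, let exactly one midpoint, chosen uniformly, take the corner's label. In the central triangle, label the midpoints of sides $12,13,23$ by $(1,1,2)$ or $(2,3,3)$ with equal probability. This LP solution costs $4$. By Lemma~\ref{lem:transfer}, every ratio below $c/4$ is UGC-hard, and $c/4>\rho(f)$.

\end{document}
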